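# Proper learning of *k*-term-DNF formulas with shared discriminants: larger distribution families and optimal exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Apolloni and Gentile showed that $k$-term-DNF formulas can be properly learnt from statistical queries under *butterfly* distributions, in time $O(n^{k^2+1})$ for fixed $k$. We weaken their hypothesis and make the exponent linear. A distribution has *defect* $r$ if, in every monomial of non-negligible probability, each literal, with at most $r$ exceptions, can be complemented at a polynomial loss of probability. Butterfly distributions have defect $0$. We learn properly in time $2^{kr+O(k^2)}n^{k+1}$. For fixed $k$ this is polynomial for many new distributions, including all those of min-entropy $n-O(\log n)$. Under the randomized Exponential Time Hypothesis a factor $2^{\Omega(kr)}$ is necessary, so logarithmic defect is the threshold of feasibility. Unless NP = RP, the resulting PAC time $n^{O(k)}$ is optimal already for smooth distributions. For monotone formulas with $\Theta(\log n)$ terms, we show that the statistical query complexity under butterfly distributions is $n^{\Theta(\log\log n)}$.

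*Keywords:* Computational complexity; Boolean function; Proper learning; Statistical queries

## Contents

1. Introduction
2. Preliminaries
3. Distributions of small defect and shared discriminants
4. The learning algorithm
5. Conclusions and open problems

Appendix A

## 1. Introduction

A learner in Valiant's PAC model [21] watches an unknown rule classify random objects, and must write down a rule that will seldom disagree with it. Here the ingredients are:

- an unknown distribution $P$ on $\{0,1\}^n$;
- an unknown *target* $c$, which is a disjunction of at most $k$ conjunctions of literals;
- independent examples $(x,c(x))$, with $x$ drawn from $P$.

Learning is *proper* if the hypothesis is again a disjunction of at most $k$ conjunctions.

Take $c=x_1\vee x_3$. The positive examples with $x_3=0$ all come from the first term, so under the uniform distribution we can read that term off their common literals. Now suppose that $P$ forces $x_1=x_2$ whenever $x_3=0$. The same examples are then explained by $x_1$, by $x_2$ and by $x_1x_2$. One ambiguity of this kind is harmless, but many of them can encode graph colouring. Indeed, distribution-free proper learning is NP-hard for every fixed $k\ge2$ [17], although CNF hypotheses can be found in time $n^{O(k)}$ [21].

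Positive results therefore restrict $P$. Flammini, Marchetti-Spaccamela and Kučera [12] treat product distributions, and distributions under which any two points have comparable probabilities. Sakai, Takimoto and Maruoka [19] treat *smooth* distributions, where only neighbouring points are compared, with arbitrary functions of $k$ terms as hypotheses. The butterfly family of Apolloni and Gentile [2] contains all of these. Their main result [2, Theorem 6] is a proper statistical query algorithm running in time $O(n^{k^2+1})$ for fixed $k$. They leave two problems open: larger distribution families, and $O(\log n)$ terms.

These hypotheses exclude even a single constraint such as $x_1=x_2$. We allow constraints and count their effect. A literal of a monomial is *stiff* if complementing it destroys almost all of the probability of the monomial. The *defect* of $P$ bounds the number of stiff literals in any monomial that is not negligible.

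The main idea concerns *discriminants* [1, 5, 2], which are sets of at most $k-1$ literals that switch off every term but one. Choosing a discriminant separately for each term costs about $n^{k^2}$ trials. We prove that, under **every** distribution, the terms that matter can be approximately isolated one after another using **only $k-1$ literals in total**. An isolated term is then determined up to its stiff literals and $O(k)$ others. We obtain the following results.

1. Under defect $r$, proper learning takes time $2^{kr+O(k^2)}n^{k+1}$ (Theorem 1).
2. Under butterfly distributions, with the query tolerance of [2] up to a constant, it takes time $O(n^k+k2^{k^2}n)$. With $k=\Theta(\log n)$, monotone formulas are properly learnable in time $n^{O(\log\log n)}$ (Theorem 2 and Corollary 3).
3. There are matching lower bounds for the factor $2^{\Theta(kr)}$, for the PAC time $n^{\Theta(k)}$, and for the statistical query complexity $n^{\Theta(\log\log n)}$ (Theorem 3). The first two rest on standard complexity assumptions. The third is unconditional.

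Section 2 fixes the model. Section 3 introduces the distributions and proves the lemma on shared discriminants. Section 4 gives the algorithms, their cost and a comparison with earlier work. Section 5 lists what remains open. The lower bounds are proved in the appendix.

## 2. Preliminaries

In the *statistical query* (SQ) model of Kearns [14], the learner names an event $B$ concerning $(x,c(x))$. It receives a number $\mathrm{query}(B)$ within $\tau$ of $P(B)$, where $\tau$ is the *tolerance*. As in [2], a call costs only the time needed to write it down. A literal occupies one memory word.

### 2.1. The learning problem

Throughout, $2\le k\le n$ and $0<\varepsilon\le1$, and logarithms are binary. The goal is a formula $h$ with at most $k$ terms and $P(h\ne c)<\varepsilon$. In the monotone case both $c$ and $h$ are free of negations.

A *monomial* is a set of literals with no complementary pair. Two monomials are *consistent* if their union is a monomial. The complement of a literal $l$ is $\bar l$. For $l\in\mu$, we write $\mu^l$ for the monomial $\mu$ with $l$ replaced by $\bar l$.

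A set of literals also denotes the event that all of them hold. A set of monomials denotes the event that at least one holds. To keep the two readings apart, we use $\subseteq,\cup,\setminus$ only syntactically, and $\Rightarrow,\wedge,\neg$ for events.

A monomial $\mu$ with $\mu\Rightarrow c$ is an *implicant*. It is *prime* if no proper subset of it is an implicant. We use one known fact.

**Fact 1** (Chandra and Markowsky [9]). *A $k$-term-DNF formula has at most $2^k-1$ prime implicants.*

A monotone formula has at most $k$, namely its minimal terms.

## 3. Distributions of small defect and shared discriminants

### 3.1. Distributions of small defect

We first recall the family of [2], making its probability threshold explicit.

**Definition 1** [2]. $P$ is $\mathrm{but}(k,q^*)$ *at level* $\beta$ if $P(\mu\wedge I)\ge P(\mu)/q^*$ whenever $\mu$ and $I$ are consistent monomials with $P(\mu)\ge\beta$ and $|I|\le k$.

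A *butterfly* distribution has polynomial $q^*$ and superpolynomially small $\beta$. It therefore satisfies the definition at every inverse polynomial level, for large $n$.

**Definition 2.** Let $q\ge1$. A literal $l\in\mu$ is *stiff in* $\mu$ if $P(\mu^l)<P(\mu)/q$. The distribution $P$ is $\mathrm{def}(r,q,\beta)$ if every monomial of probability at least $\beta$ has at most $r$ stiff literals.

A family has *logarithmic defect* if there is a polynomial $q$ such that, for every constant $a$, its members are $\mathrm{def}(O(\log n),q(n),n^{-a})$ for large $n$. The implied constant may depend on $a$.

**Definition 3.** Let $\lambda,\gamma\ge1$. $P$ is $(\lambda,\gamma)$-*spread at level* $\beta$ if $P(\mu)\le\gamma2^{-|\mu|/\lambda}$ for every monomial with $P(\mu)\ge\beta$. If no level is mentioned, it is $0$.

*Examples of families of logarithmic defect*

(a) *Butterfly distributions.* If $P(\mu)\ge\beta$, then $P(\mu^l)\ge P(\mu\setminus\{l\})/q^*\ge P(\mu)/q^*$. Hence $P$ is $\mathrm{def}(0,q^*,\beta)$.

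(b) *Spread distributions with constant $\lambda$ and polynomial $\gamma$.* A monomial of probability at least $\beta$ has at most $\lambda\log(\gamma/\beta)$ literals, stiff or not. This covers the following cases.

- Every distribution with $P(x)\le\gamma2^{-n}$ for all $x$, for instance the uniform distribution on an *arbitrary* set of inverse polynomial density.
- Santha–Vazirani sources, and Bayesian networks of any degree, whose conditional probabilities lie in $[p,1-p]$ for a constant $p>0$. Exposing the variables in order gives $P(\mu)\le(1-p)^{|\mu|}$.
- The uniform distribution on the independent sets of a graph of constant maximum degree $\Delta$. Choose $\Omega(|\mu|)$ variables of $\mu$ at mutual distance at least $4$, and condition on everything outside their closed neighbourhoods. The chosen variables become independent, and each takes either value with probability at least $2^{-\Delta-1}$.

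The first and third cases allow monomials of two literals to have probability zero, which no butterfly distribution does.

(c) *Products and mixtures.* Under independent products, defects add. A mixture of $m$ distributions that are $\mathrm{def}(r,q,\beta)$ is $\mathrm{def}(r,mq,m\beta)$: given $\mu$, use the component contributing most to $P(\mu)$.

(d) *Conditioning.* Let $P$ be $\mathrm{def}(r,q,\beta)$, and let $g$ be a DNF formula with $m$ terms of at most $b$ literals each. Then $P(\cdot\mid g)$ is $\mathrm{def}(r+b,\,mq,\,m\beta/P(g))$. To see this, apply Definition 2 to $\mu\cup u$, where $u$ is the term of $g$ maximizing $P(\mu\wedge u)$.

*An example of large defect*

(e) The colouring instances of [17] are supported on points with one or two zeros. A point of the support with two zeros, viewed as a monomial, has at least $n-2$ stiff literals.

**Remark 1.** It is noted in [2] that SQ learnability passes to polynomially dominated distributions. This holds when the oracle answers for the dominating distribution, and it does not yield example (b). In fact the hard instances in (e) are polynomially dominated by a butterfly distribution, the product distribution with $P(x_i=0)=1/n$.

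### 3.2. Shared discriminants

In this subsection $P$ is arbitrary. Fix $\Lambda,w\ge1$, and put
$$G(0)=1,\qquad G(s)=\Lambda(w\Lambda)^{s-1}\quad(s\ge1).$$
For $a\ge b\ge0$ we have
$$G(a)/G(b)\le(w\Lambda)^{a-b},\quad\text{with equality if }b\ge1.\tag{1}$$

**Definition 4.** Let $\sigma>0$. A $\sigma$-*peeling* of an event $R$ is a sequence of pairs of monomials $(I_1,t_1),\dots,(I_m,t_m)$ such that each region
$$R_i=R\wedge I_i\wedge\neg\{t_1,\dots,t_{i-1}\}$$
satisfies $P(R_i)\ge\Lambda\max\{\sigma,\,P(R_i\wedge\neg t_i)\}$. Its *pool* is $I_1\cup\dots\cup I_m$.

Thus, once the earlier terms are removed, $I_i$ selects a non-negligible region lying almost entirely in $t_i$. The count in the next lemma is reminiscent of Bondy's theorem [6] that $s$ distinct sets can be told apart by $s-1$ elements.

**Lemma 1.** *Let $S$ be a set of $s$ monomials of at most $w$ literals each, and let $P(R\wedge\neg S)\le\sigma$. Then there is $F\subseteq S$ such that*

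1. *$P(R\wedge\neg F)\le\sigma\,G(s)/G(|F|)$;*
2. *$R$ has a $\sigma$-peeling in which the $t_i$ list $F$ without repetition, and whose pool has at most $\max\{|F|-1,0\}$ literals.*

**Proof.** We use induction on $s$, for all $R$ and $\sigma$ at once. For $s=0$ take the empty sequence.

Suppose some proper subset $S'$ of $S$ satisfies $P(R\wedge\neg S')\le\sigma'$, where $\sigma'=\sigma G(s)/G(|S'|)$. Apply the induction hypothesis to $(R,S',\sigma')$. The resulting $F$ satisfies the first claim. It also satisfies the second, because $\sigma'\ge\sigma$.

We may therefore assume that
$$P(R\wedge\neg S')>\sigma\,G(s)/G(|S'|)\quad\text{for every }S'\subsetneq S.\tag{2}$$
We show that $F=S$ works. The first claim is then the hypothesis. If $S=\{t\}$, then (2) gives $P(R)>\Lambda\sigma$, so $(\emptyset,t)$ is a $\sigma$-peeling.

Let $s\ge2$ and fix $t\in S$. By (2),
$$P(R\wedge\neg t)>\sigma\,G(s)/G(1)=w\,\sigma\,G(s-1).$$
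Hence there is a literal $l$ with $\bar l\in t$ and
$$P(R\wedge l)>\sigma\,G(s-1).\tag{3}$$
Since $l$ falsifies $t$, the induction hypothesis applies to $(R\wedge l,\ S\setminus\{t\},\ \sigma)$. It gives a set $F_1$, which is non-empty by (3). It therefore also applies to $(R\wedge\neg F_1,\ S\setminus F_1,\ \sigma)$, and gives a set $F_2$. With $f_i=|F_i|$, (1) yields
$$P(R\wedge\neg(F_1\cup F_2))\le\sigma\frac{G(s-f_1)}{G(f_2)}\le\sigma(w\Lambda)^{s-f_1-f_2}=\sigma\frac{G(s)}{G(f_1+f_2)}.$$
By (2), $F_1\cup F_2=S$. In particular $t\in F_2$, so $F_2$ is non-empty too.

Add $l$ to every $I_i$ of the first peeling, and append the second peeling. No region changes, so the result is a $\sigma$-peeling of $R$. Its pool has at most $1+(f_1-1)+(f_2-1)=s-1$ literals. □

## 4. The learning algorithm

Call an integer $w\ge2$ a *length bound at level* $\beta$ if every monomial of probability at least $\beta$ has at most $w$ literals. The value $w=n$ is always allowed. The algorithm receives $k,\varepsilon,r,q,w$ and sets
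$$\Lambda=40wq,\qquad\tau=\frac{\varepsilon}{2(40w^2q)^k},\qquad\beta=\frac{\tau}{w^k}.\tag{4}$$
In Sections 4.1 and 4.2.1 we assume that $P$ is $\mathrm{def}(r,q,\beta)$, that $w$ is a length bound at level $\beta$, and that all queries have tolerance $\tau$.

### 4.1. Survey of the algorithm

The algorithm enumerates pools. For each pool it builds formulas term by term, branching over the short lists of candidates supplied by EXTRACT.

```
POOL_LEARNING
  for each set W of at most k−1 literals
      SEARCH(W, ∅)
  return the recorded formula of least estimated error

SEARCH(W, F)
  record F together with query(F ≠ c)
  if |F| < k then
      for each I ⊆ W and each t in EXTRACT(I, F) with t ∉ F
          SEARCH(W, F ∪ {t})
```

The set $W$ may contain complementary pairs. In the monotone case we discard candidates containing a negation.

### 4.2. Procedure description and analysis

#### 4.2.1. Distributions of small defect

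• EXTRACT

The procedure collects the set $K$ of literals that almost always hold in the selected region. It then finds a small set $E$ of literals whose membership in the term is in doubt.

```
EXTRACT(I, F)
  A = c ∧ I ∧ ¬F
  a = query(A)/Λ
  K = { l : query(A ∧ ¬l) ≤ 3a }
  if K contains a complementary pair then return ∅
  E = { l ∈ K : query(K^l ∧ ¬F) ≤ 7a }
  if |E| > r + k then return ∅
  return { K \ M : M ⊆ E ∪ I }
```

**Lemma 2.** *Let $F$ consist of fewer than $k$ monomials of at most $w$ literals each, and let $t$ be an implicant of $c$. Suppose that $A=c\wedge I\wedge\neg F$ satisfies $P(A)\ge\Lambda\max\{\tau,P(A\wedge\neg t)\}$. Then $t\in\mathrm{EXTRACT}(I,F)$.*

**Proof.** Put $\rho=P(A)/\Lambda$. Then $\rho\ge\tau\ge\beta$ and $0.9\rho\le a\le1.1\rho$.

*Step 1: $t\cup I\subseteq K$.* If $l\in t\cup I$, then $P(A\wedge\bar l)\le\rho$. The answer to the query is thus at most $2\rho\le3a$.

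*Step 2: $K$ is a monomial of large probability.* Every $l\in K$ satisfies
$$P(A\wedge\bar l)\le3a+\tau\le5\rho.\tag{5}$$
Hence any $w+1$ or fewer literals of $K$ hold together with $A$ with probability at least $(\Lambda-10w)\rho\ge\frac34\Lambda\rho\ge\beta$. In particular they form a monomial. The length bound now gives $|K|\le w$. So $K$ is a monomial, and
$$P(K\wedge\neg F)\ge\tfrac34\Lambda\rho.\tag{6}$$

*Step 3: $K\setminus t\subseteq E\cup I$.* Let $l\in K\setminus(t\cup I)$. Then $K^l$ contains $t\cup I\cup\{\bar l\}$, so $K^l\wedge\neg F\Rightarrow A\wedge\bar l$. By (5), the answer to the query is at most $6\rho\le7a$. Hence $l\in E$.

*Step 4: $|E|\le r+k$.* By the definition of $E$,
$$\sum_{l\in E}P(K^l\wedge\neg F)\le w(7a+\tau)\le9w\rho.\tag{7}$$
Order the literals of each $u\in F$. Classify the points of $K\wedge\neg F$ by recording, for each $u\in F$, the first literal of $u$ that is false. There are at most $w^k$ non-empty classes, and each is described by a monomial $C\supseteq K$. Call the complements of the recorded literals the *guards* of $C$. There are fewer than $k$ guards, they belong to $C$, and together they imply $\neg F$.

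The classes of probability below $\beta$ have total probability at most $w^k\beta\le\rho$. By (6), the remaining classes have total probability at least $\Lambda\rho/2$.

Suppose that $|E|>r+k$. For each remaining class $C$, choose $l\in E$ that is neither stiff in $C$ nor a guard of $C$. Then $P(C^l)\ge P(C)/q$ and $C^l\Rightarrow K^l\wedge\neg F$. Classes that choose the same $l$ have disjoint images $C^l$, because flipping a coordinate is a bijection. Therefore
$$\sum_{l\in E}P(K^l\wedge\neg F)\ge\frac{\Lambda\rho}{2q}=20w\rho,$$
which contradicts (7).

The procedure thus reaches its last line, and Steps 1 and 3 show that $t$ is in the list. □

#### 4.2.2. Butterfly distributions

Under a butterfly distribution, implicants can be recognized exactly. This allows a better tolerance, and often a smaller exponent. In this subsection we drop (4) and put $\theta=\varepsilon/(2k)$. We assume that $P$ is $\mathrm{but}(k,q^*)$ at a level $0<\beta\le\theta/2$, and we use tolerance $\beta/(4q^*)$.

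We may take the terms of $c$ to be prime, with none redundant. Call a term *heavy* if its probability is at least $\theta$.

Each term $t$ has a *discriminant*: a monomial $I$ consistent with $t$, with $|I|\le k-1$ and $c\wedge I=t\wedge I$. To obtain it, take a point satisfying only $t$, and for each other term select a literal that holds at the point and falsifies that term.

• ADD

**Lemma 3.** *If $P(\mu)\ge\beta$, one query decides whether $\mu$ is an implicant. If it is, $n$ further queries find a prime implicant contained in $\mu$.*

**Proof.** If $\mu$ is an implicant, then $P(\mu\wedge\neg c)=0$. Otherwise a point of $\mu\wedge\neg c$ supplies at most $k$ literals, consistent with $\mu$, that falsify all terms. Then $P(\mu\wedge\neg c)\ge\beta/q^*$. The tolerance separates the two cases. For the second claim, try to delete the literals one at a time. Deletions cannot decrease the probability. □

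We maintain a list $h$ of prime implicants, initially empty. If $\mu$ is an implicant that implies no member of $h$, then ADD($\mu$) shrinks it to a prime implicant and appends the result. The appended monomial is new. By Fact 1 we always have $|h|<2^k$, and $|h|\le k$ in the monotone case.

• COMPLETE

This procedure receives pairs $(I,K_I)$ with $|I|\le k-1$. For each pair and each $M\subseteq I$, it forms $\mu=K_I\cup M$. It calls ADD($\mu$) if $\mu$ is a monomial and $\mathrm{query}(\mu)\ge3\theta/4$. Finally it returns the set of at most $k$ members of $h$ with least estimated error. In the monotone case it simply returns $h$.

**Lemma 4.** *Suppose that for each heavy term $t$ some pair has $K_I=t\setminus I$. Then COMPLETE returns a formula of error less than $\varepsilon$.*

**Proof.** Every $\mu$ passed to ADD has probability at least $\theta/2\ge\beta$, so Lemma 3 applies. Every heavy term is passed to ADD. Being prime, it is either already in $h$ or is appended. The other terms have total probability at most $k\theta=\varepsilon/2$. The final selection loses at most twice the tolerance, which is less than $\varepsilon/2$. □

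One source of pairs is the inference step of [2].

**Lemma 5** (cf. [2, Lemma 6]). *Let $K_I$ consist of the literals $l$, on variables outside $I$, with $\mathrm{query}(c\wedge I\wedge\bar l)\le\theta/(2q^*)$. If $I$ is a discriminant of a heavy term $t$, then $K_I=t\setminus I$.*

**Proof.** The queried event is $t\wedge I\wedge\bar l$. Its probability is $0$ if $l\in t$, and at least $\theta/q^*$ otherwise. □

• GROW

A second source of pairs avoids enumerating all discriminants. It relies on spreadness, which every butterfly distribution has to some degree.

**Lemma 6.** *If $P$ is $\mathrm{but}(k,q^*)$ at level $\beta$, then it is $(3Q,2^k)$-spread at level $\beta$, where $Q=(q^*)^{1/k}$.*

**Proof.** Let $P(\mu)\ge\beta$ and $b=\lceil2kQ\rceil\le3kQ$. Consider $\nu\subseteq\nu'\subseteq\mu$ with $|\nu'\setminus\nu|=b$. Complementing in $\nu'$ any $k$ literals of $\nu'\setminus\nu$ gives a monomial of probability at least $P(\nu')/q^*$. These monomials are mutually exclusive and imply $\nu$. Since $\binom bk\ge(b/k)^k\ge2^kq^*$, we get $P(\nu)\ge2^kP(\nu')$. Iterating,
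$$P(\mu)\le2^{-k\lfloor|\mu|/b\rfloor}\le2^k\,2^{-|\mu|/(3Q)}.\qquad\square$$

For the rest of this subsection put
$$\eta=\theta/q^*,\qquad\beta=\frac{\eta^2}{8k\gamma},\qquad d=\lceil2\lambda\log(2k)\rceil,\qquad L=\log(\gamma/\beta),\tag{8}$$
and assume that $P$ is also $(\lambda,\gamma)$-spread at level $\beta$. Let $a_s=\frac\eta2(2k)^{-s}$.

GROW repeats the following round as long as $\mathrm{query}(c\wedge\neg h)\ge3\eta/4$. Put $R=c\wedge\neg h$ and $\mu=\emptyset$. At stage $s=0,1,\dots$, call a monomial $J$ *good* if it has at most $d$ literals, uses no variable of $\mu$, and satisfies $\mathrm{query}(R\wedge\mu\wedge J)\ge\frac32a_{s+1}$.

- If $\mu\cup J$ is an implicant for some good $J$, call ADD($\mu\cup J$) and end the round.
- Otherwise replace $\mu$ by $\mu\cup J$ for any good $J$ with $|J|=d$.

**Lemma 7.** *GROW ends with $P(c\wedge\neg h)<\eta$, and every member of $h$ has at most $\lambda L$ literals. It takes time $O(4^kLn^{d+1})$, or $O(k^2Ln^{d+1})$ in the monotone case.*

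**Proof.** We claim that stage $s$ starts with $|\mu|=sd$ and $P(R\wedge\mu)\ge a_s\ge\beta$. This holds for $s=0$.

Assume it for $s$. Spreadness gives $a_s\le\gamma(2k)^{-2s}$, that is, $(2k)^s\le2\gamma/\eta$. Hence $s\le L$ and $a_{s+1}\ge\beta$. Every good $J$ therefore satisfies $P(R\wedge\mu\wedge J)\ge a_{s+1}\ge\beta$, and Lemma 3 applies to $\mu\cup J$.

Some term $t$ has $P(R\wedge\mu\wedge t)\ge a_s/k=2a_{s+1}$. So all subsets of $t\setminus\mu$ of size at most $d$ are good. If $|t\setminus\mu|\le d$, the round ends. Otherwise there is a good $J$ of size $d$. This proves the claim.

The implicant that ends a round meets $R$, so it implies no member of $h$. Each round thus enlarges $h$. The new member has probability at least $\beta$, and hence at most $\lambda L$ literals. Each round has $O(L)$ stages. Each stage makes $O(n^d)$ queries of length $O((|h|+1)n)$. The bounds on $|h|$ give the running times, and the stopping rule gives $P(c\wedge\neg h)<\eta$. □

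Let $V$ be the set of variables occurring in $h$ when GROW ends. For each monomial $I$ over $V$ with $|I|\le k-1$, let $K_I$ be the set of literals outside $I$ common to all members of $h$ consistent with $I$. Skip $I$ if there is no such member.

**Lemma 8.** *These pairs satisfy the hypothesis of Lemma 4.*

**Proof.** Let $t$ be heavy. By Definition 1 and Lemma 7, every monomial obtained by adding at most $k$ literals to $t$ meets $h$.

We first show that $t$ uses only variables of $V$. Let $l\in t$. Since $t$ is prime, some point of $t^l$ falsifies $c$. For each other term, select a literal that holds at this point and falsifies the term. Omit $\bar l$ if it was selected. The resulting set $J$ is consistent with $t$, avoids the variable of $l$, and satisfies $J\wedge\bar l\Rightarrow\neg c\Rightarrow\neg h$. If the variable of $l$ were outside $V$, then $J\Rightarrow\neg h$. But $t\cup J$ meets $h$.

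Now let $I_0$ be a discriminant of $t$, and let $I$ be its part over $V$. Since $t\cup I_0$ meets $h$, the set $I$ is not skipped. If $u\in h$ is consistent with $I$, then it is consistent with $I_0$, and $u\wedge I_0\Rightarrow t$. So $t\subseteq u\cup I_0$, and therefore $t\setminus I\subseteq u$.

Conversely, let $l\notin t\cup I$ be a literal over $V$. Then $t\cup I_0\cup\{\bar l\}$ is a monomial, and it meets some $u\in h$. This $u$ is consistent with $I$ and does not contain $l$. Hence $K_I=t\setminus I$. □

### 4.3. The cost of learning

We can now state the main result.

**Theorem 1.** *Let $\tau$ and $\beta$ be as in (4). Suppose that $P$ is $\mathrm{def}(r,q,\beta)$ and that $w$ is a length bound at level $\beta$, for example $w=n$. Then POOL_LEARNING properly learns $k$-term-DNF formulas, and likewise monotone ones, to error less than $\varepsilon$. It uses tolerance $\tau$, its queries can be evaluated in time $O(kn)$, and its running time is*
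$$2^{kr+O(k^2)}\,n^{k+1}.$$

**Proof.** Let $S$ be the set of terms of $c$ with at most $w$ literals. Each other term has probability below $\beta$, so $P(c\wedge\neg S)\le k\beta\le\tau$. Apply Lemma 1 with $R=c$ and $\sigma=\tau$. We obtain $F\subseteq S$ with
$$P(F\ne c)=P(c\wedge\neg F)\le\tau(w\Lambda)^k=\varepsilon/2,$$
together with a $\tau$-peeling whose pool $W$ has at most $k-1$ literals. By Lemma 2, $t_i\in\mathrm{EXTRACT}(I_i,\{t_1,\dots,t_{i-1}\})$ for every $i$. Hence SEARCH($W,\emptyset$) records $F$. The output has error at most $\varepsilon/2+2\tau<\varepsilon$.

There are at most $(2n+1)^{k-1}$ pools. EXTRACT returns at most $2^{r+2k}$ candidates, so each search tree has degree at most $2^{r+3k}$ and depth at most $k$. Each node makes $O(2^kn)$ queries of length $O(kn)$. □

**Corollary 1.** *Under the hypotheses of Theorem 1 with $w=n$, proper PAC learning with confidence $1-\delta$ takes time*
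$$2^{kr+O(k^2)}(nq)^{O(k)}\varepsilon^{-2}\log(2/\delta).$$
*In particular, for fixed $k$ and inverse polynomial $\varepsilon$, it takes polynomial time under every family of logarithmic defect.*

**Proof.** All queries come from a fixed set of $2^{O(kn)}$ events. By Hoeffding's inequality, $O(\tau^{-2}(kn+\log(1/\delta)))$ examples estimate all of them within $\tau$. For the last claim, note that $\beta$ is inverse polynomial. □

By the simulation of [14], polynomial time is retained under classification noise of any constant rate below $1/2$.

**Corollary 2.** *Fix $k$ and $\lambda$. Under $(\lambda,\gamma)$-spread distributions, and for every $\varepsilon$, proper SQ learning takes time $O((\gamma/\varepsilon)^{2\lambda k}n^{k+1})$ with tolerance $\Omega(\varepsilon/\log^{2k}(2\gamma/\varepsilon))$.*

**Proof.** Take $q=1$ and $r=w$. The hypotheses of Theorem 1 hold once
$$w\ge\lambda\log(\gamma/\beta)=\lambda\log(2\gamma/\varepsilon)+\lambda k\log(40w^3).$$
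Some $w=2\lambda\log(2\gamma/\varepsilon)+O(\lambda k\log(2\lambda k))$ satisfies this. □

**Theorem 2.**

*(a) Let $P$ be $\mathrm{but}(k,q^*)$ at level $\varepsilon/(4k)$. Then $k$-term-DNF formulas are properly SQ learnable with tolerance $\varepsilon/(16kq^*)$ in time $O(n^k+k2^{k^2}n)$. For monotone formulas the time is $O(n^k)$.*

*(b) Let $P$ be $\mathrm{but}(k,q^*)$ and $(\lambda,\gamma)$-spread at the level $\beta$ of (8). With tolerance $\beta/(4q^*)$:*

- *monotone formulas are properly learnable in time $O(k^2Ln^{d+1})$;*
- *general formulas are learnable by DNF formulas of fewer than $2^k$ terms in time $O(4^kLn^{d+1})$;*
- *general formulas are properly learnable in additional time $2^{O(k^2)}(\lambda L)^kn$.*

*The implied constants are absolute.*

**Proof.** (a) Take $\beta=\theta/2$. Run COMPLETE on the pairs of Lemma 5, for all monomials $I$ with $|I|\le k-1$. Correctness follows from Lemma 4.

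There are at most $(2en/(k-1))^{k-1}$ pairs. Each costs $O(4^kn)$ apart from shrinking, for a total of $O(n^k)$. Shrinking occurs fewer than $2^k$ times, and costs $O(2^kn^2)=O(n^k)$ in all. The final selection, needed only in the non-monotone case, examines at most $2^{k^2}$ formulas.

(b) The first two claims follow from Lemma 7, since $h\Rightarrow c$. The third follows from Lemmas 4 and 8, since $|V|\le2^k\lambda L$. □

**Corollary 3.** *Let $k=\Theta(\log n)$ and let $\varepsilon$ be inverse polynomial. Under butterfly distributions with parameter $k$, monotone $k$-term-DNF formulas are properly SQ learnable in time $n^{O(\log\log n)}$ with inverse polynomial tolerance. General $k$-term-DNF formulas are learnable within the same bounds by DNF formulas of polynomial size.*

**Proof.** Lemma 6 gives $\lambda=O(1)$ and $\gamma=n^{O(1)}$. Hence $d=O(\log\log n)$ in Theorem 2(b). □

We turn to lower bounds, with PAC confidence fixed at $3/4$. The randomized Exponential Time Hypothesis (ETH, cf. [13]) states that, for some $\sigma_0>0$, 3-SAT on $v$ variables has no bounded-error algorithm with running time $2^{\sigma_0v}\mathrm{poly}(v)$.

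A distribution is *$1/n$-smooth* if the probabilities of neighbouring points differ by a factor of at most $n$. It is then $\mathrm{def}(0,n,0)$, and $\mathrm{but}(k,(n+1)^k)$ at level $0$.

**Theorem 3.**

*(a) Assume randomized ETH. There is $\sigma>0$ such that, for every fixed $k\ge3$, no algorithm properly PAC learns $k$-term-DNF formulas under all $\mathrm{def}(r,q,0)$ distributions in time $2^{\sigma kr}\mathrm{poly}(n,q,1/\varepsilon)$. Moreover, if $r(n)/\log n\to\infty$, no polynomial time algorithm does so under all $\mathrm{def}(r(n),n,0)$ distributions.*

*(b) Assume NP ≠ RP and fix $k\ge4$. No polynomial time algorithm properly learns $k$-term-DNF formulas to error $1/n$, under all $1/n$-smooth distributions, from $n^{\lfloor k/2\rfloor-1}$ examples.*

*(c) Let $k_0\le k\le n^{1/3}$, where $k_0$ is a suitable constant. Suppose that an SQ algorithm makes $Z\ge1$ queries of tolerance $\tau\le1$. Suppose that it learns monotone $k$-term-DNF formulas to error less than $1/8$, with probability at least $1/2$, under every distribution with $|2^nP(x)-1|\le k^{-1/3}$ for all $x$. Then $Z/\tau^2\ge n^{\Omega(\log k)}$, whatever hypotheses it uses.*

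The proof is in the appendix. Part (a) matches the dependence on $r$ in Theorem 1. By part (b) and Corollary 1, the best exponent of $n$ for proper PAC learning under $1/n$-smooth distributions is $\Theta(k)$. The distributions in part (c) are $\mathrm{but}(k,2^{k+1})$, so the exponent in Corollary 3 is optimal for SQ algorithms up to a constant factor.

### 4.4. Comparison with the state of the art

The table lists SQ bounds for fixed $k$, omitting constants.

| Result | Distributions | Time | Inverse tolerance |
|---|---|---|---|
| [2, Theorem 6] | butterfly | $n^{k^2+1}$ | $q^*/\varepsilon$ |
| [2, Theorem 6], monotone | butterfly | $n^{2k+1}$ | $(q^*)^3/\varepsilon$ |
| Theorem 2(a), both cases | butterfly | $n^k$ | $q^*/\varepsilon$ |
| Theorem 1, both cases | defect $r$ | $2^{kr}n^{k+1}$ | $(w^2q)^k/\varepsilon$ |

The algorithm of [12] also has exponent $k^2$. When all point probabilities are within a polynomial factor of one another, Theorem 2(b) applies with $\lambda=1$, and the exponent of the SQ time becomes $O(\log k)$.

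The other proper learning results from random examples that we know of go in different directions. Sakai, Takimoto and Maruoka [19] learn a larger concept class, but require smoothness. Liśkiewicz, Lutter and Reischuk [15] obtain one-sided relative error from positive examples alone, under distributions such as the uniform and $q$-bounded ones. Brand, Ganian and Simonov [7] give a fixed-parameter algorithm when every example has at most one true variable outside a small fixed set. None of these covers the families of logarithmic defect.

Sakai and Maruoka [18] learn monotone $O(\log n)$-term formulas in polynomial time under the exactly uniform distribution. Theorem 3(c) shows that, for SQ algorithms, this fails once each probability may change by an unknown factor $1\pm o(1)$. For general formulas, Verbeurgt's uniform-distribution algorithm [22] takes time $n^{O(\log(k/\varepsilon))}$. Corollary 3 is faster at inverse polynomial accuracy and does not need uniformity.

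Several ingredients are borrowed. Discriminants, and reading a term off an isolated region, come from [1, 5, 12, 2]. Selecting $k$ terms from a list of $2^{O(k)}$ implicants is familiar from learning with membership queries [8]. The sources of the lower bound techniques are named in the appendix. To our knowledge, the notion of defect and Lemmas 1 and 2 are new.

## 5. Conclusions and open problems

Proper learning of $k$-term-DNF formulas tolerates logarithmically many stiff literals per monomial and, under randomized ETH, no more. The quadratic exponent of earlier algorithms came from treating the terms separately, and a common pool of $k-1$ literals removes it. Three questions remain.

(i) For non-monotone formulas with $k=\Theta(\log n)$, we need time $n^{O(\log n)}$ to output at most $k$ terms. Corollary 3 reaches $n^{O(\log\log n)}$ only with a larger DNF hypothesis.

(ii) Theorem 3(b) bounds the PAC cost. It does not exclude a running time of the form $f(k)\,n^{O(\log k)}\,\mathrm{poly}(q^*/\varepsilon)$ for all butterfly distributions.

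(iii) Some structured distributions have large defect, for example the uniform distributions on certain affine subspaces. Lemma 1 holds for them, so only a substitute for Lemma 2 is missing.

## Appendix A

### A.1. Proof of Theorem 3(a)

Take a 3-CNF formula on $v$ variables. Make three copies of each variable, let the $j$th literal of each clause use copy $j$, and add 2-clauses equating the copies. Split each of the three sets of copies evenly into $\lfloor k/3\rfloor$ blocks, and add empty blocks to reach $k$. The literals of each clause now lie in distinct blocks.

The attributes of the learning problem are selectors $z_1,\dots,z_k$ and one attribute $x_a$ for each SAT literal $a$. Let $B$ be a set of blocks and $U$ a set of SAT literals from those blocks. Define the subcube $T(B,U)$ as follows:

- $z_i=1$ exactly when $i\in B$;
- for $a$ in a block of $B$, $x_a=0$ exactly when $a\in U$;
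- all other attributes are free.

The *positive tests* are $T_i=T(\{i\},\emptyset)$ for each $i$, and $T(B_C,C)$ for each clause $C$, where $B_C$ is its set of blocks. The *negative tests* are $N_i$, obtained from $T_i$ by setting $z_i=0$, and $T(\{i\},\{a,\bar a\})$ for each variable $a$ of block $i$. Let $M=\mathrm{poly}(v)$ be the number of tests. An example is a uniform point of a uniformly chosen test, labelled by the sign of that test.

Each test fixes at most $r=k+6\lceil v/\lfloor k/3\rfloor\rceil$ attributes, so the uniform distribution on it is $\mathrm{def}(r,1,0)$. By example (c) of Section 3.1, $P$ is $\mathrm{def}(r,M,0)$. Note that $kr\le30v+O(k^2)$.

If the formula has a satisfying assignment, the labels agree with the disjunction of the $k$ terms
$$t_i=\{z_i\}\cup\{x_a: a\text{ is a false literal of block }i\}.$$

Conversely, let $h$ have at most $k$ terms and error less than $\varepsilon=1/(2kM)$. Its error on each test is less than $1/(2k)$. Hence some term $u_i$ covers more than a fraction $1/(2k)$ of $T_i$. This term contains neither $\bar z_i$ nor any $z_j$ with $j\ne i$. It must contain $z_i$, since otherwise it would cover the same fraction of $N_i$. So $u_1,\dots,u_k$ are distinct, and they are all the terms of $h$.

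Only $u_i$ meets $T_i$, so it covers more than half of $T_i$. It therefore mentions no attribute that is free in $T_i$.

Call a SAT literal $a$ of block $i$ *allowed* if $x_a\notin u_i$. If both $a$ and $\bar a$ were allowed, $u_i$ would cover a whole negative test. The test of a clause $C$ meets some $u_i$, necessarily with $i\in B_C$, and then the literal of $C$ in block $i$ is allowed. Making all allowed literals true thus satisfies the formula.

Running the learner with a time limit and checking this assignment decides 3-SAT. With $\sigma=\sigma_0/30$, the first claim follows.

For the second claim, suppose that the learner takes time $n^C$ whenever $1/\varepsilon\le n$. Add free attributes until $n=\lceil2^{\sigma_0v/C}\rceil$. For large $v$ we have $2kM\le n$ and $r\le r(n)$. This again contradicts randomized ETH. □

### A.2. Proof of Theorem 3(b)

We combine the colouring reduction of [17] with a redundant encoding. Redundancy is used similarly in [3] to make local queries useless. Dinur, Regev and Smyth [11] proved that, for every fixed $k\ge2$, it is NP-hard to distinguish 2-colourable 3-uniform hypergraphs from those that are not $k$-colourable.

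Given such a hypergraph on $v$ vertices, put $s=\lfloor k/2\rfloor$, $N=vs^2$ and $n=N^{2s}$. There are $N$ *active* attributes $x_{a,i,j}$, where $a$ is a vertex and $1\le i,j\le s$. The other attributes are uniform and independent.

For a vertex set $U$, let $z_U$ be the assignment to the active attributes with $x_{a,i,j}=0$ exactly when $a\in U$. The *base points* are $z_{\{a\}}$ for each vertex, labelled $1$, and $z_e$ for each edge, labelled $0$. Their number $M$ is at most $n/4$.

To draw an example, choose a base point uniformly, flip each active attribute independently with probability $1/(n+1)$, and keep the label. The distribution of the point is $1/n$-smooth.

Given a proper 2-colouring $\chi$, let $c$ consist of the $2s\le k$ terms
$$t_{b,i}=\{x_{a,i,j}:\chi(a)\ne b,\ 1\le j\le s\},\qquad b\in\{1,2\},\ 1\le i\le s.$$
If fewer than $s$ flips occur, the label agrees with $c$. For $z_{\{a\}}$, some index $i$ is untouched, and $t_{\chi(a),i}$ holds. For $z_e$, every term starts with at least $s$ false literals.

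The probability of $s$ or more flips is at most $(N/n)^s=n^{1/2-s}$. Hence $n^{s-1}$ of our examples are within total variation distance $n^{-1/2}$ of a correctly labelled sample.

Suppose that the learner returns $h$ with error at most $1/n$. No flip occurs with probability at least $1/2$. So if we fix the inactive attributes at random, the expected number of misclassified base points is at most $2M/n\le1/2$. With probability at least $1/2$ there is none.

In that case, colour each vertex $a$ by a term of $h$ accepting $z_{\{a\}}$. A term accepting the three points of an edge $e$ would also accept their coordinatewise conjunction $z_e$. So this is a proper $k$-colouring. It is found with constant probability and can be checked, which gives NP = RP. □

### A.3. Proof of Theorem 3(c)

Dachman-Soled et al. [10] used the small low-degree Fourier weight of the tribes function, together with hypercontractivity and duality, to prove lower bounds with corrupted labels. We use the same tools, but keep the labels and perturb the distribution. The final counting argument follows [4, 20].

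*Step 1: low-degree weight.* Put $b=\lfloor\log k\rfloor$, $m=2^b$ and $d=\lfloor b/100\rfloor$. Let $f$ be the disjunction of $m$ monotone terms $t_j$ on disjoint sets of $b$ variables. Expectations in Steps 1 and 2 are uniform. For $y\in\{0,1\}$, let $A_y=f^{-1}(y)$ have measure $\alpha_y$. Since $\alpha_0=(1-1/m)^m$, both measures are at least $1/4$.

We have $1-f=\prod_j(1-t_j)$. The non-zero Fourier coefficients of each factor are $1-1/m$ at the empty set and $\pm1/m$ elsewhere. Let $B=\sum_{i\le2d}\binom bi$, which is at most $m^{0.15}$ by the entropy bound. The squared Fourier weight of $f$ in degrees $1,\dots,2d$ is at most $(1+B/m^2)^m-1\le2B/m$. Hence, for $A=A_y$ and $\alpha=\alpha_y$,
$$|\mathbb E[(1_A-\alpha)\psi]|\le\omega\|\psi\|_2\quad\text{whenever }\deg\psi\le2d,\tag{9}$$
where $\omega=2m^{-0.425}$. Note that $3^d\omega\le2m^{-0.4}$.

*Step 2: the distribution.* Let $\deg\phi\le d$ and $\|\phi\|_2=1$. Bonami's inequality [16, Chapter 9] states that $\mathbb E[\phi^4]\le9^d$. Applying (9) to $\phi^2$ gives $\mathbb E[1_A\phi^2]\ge1/4-3^d\omega\ge1/8$ for large $k$. By Hölder's inequality,
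$$\mathbb E[1_A\phi^2]\le\mathbb E[1_A|\phi|]^{2/3}\,\mathbb E[\phi^4]^{1/3},$$
so $\mathbb E[1_A|\phi|]\ge3^{-d}/23$. Together with (9), this gives
$$|\mathbb E[(1_A-\alpha)\phi]|\le\xi\,\mathbb E[1_A|\phi|]\quad\text{whenever }\deg\phi\le d,$$
where $\xi=46m^{-0.4}\le k^{-1/3}$ for large $k$.

By the Hahn–Banach theorem in $L^1(A)$, there is $g_y:A\to[-\xi,\xi]$ with $\mathbb E[1_Ag_y\phi]=\mathbb E[(1_A-\alpha)\phi]$ for all such $\phi$. Define $D=1-g_y$ on $A_y$. Then
$$\mathbb E[1_{A_y}D\phi]=\alpha_y\,\mathbb E[\phi]\quad\text{whenever }\deg\phi\le d.\tag{10}$$
Taking $\phi=1$ shows that $D$ is a probability density. It satisfies $|D-1|\le k^{-1/3}$.

*Step 3: orthogonal copies.* Let $N=mb$, and choose a prime $p$ with $n/(2N)<p\le n/N$. For large $k$ we have $p\ge\sqrt n\ge N$. Index $Np$ of the variables by $\{1,\dots,N\}\times\mathbb F_p$. The graphs of the polynomials of degree at most $d$ give $p^{d+1}$ sets $T$ of $N$ variables, any two of which share at most $d$. Place a copy $(f_T,D_T)$ of $(f,D)$ on each $T$, leaving the other variables uniform.

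Let $P_0$ be the law under which $x$ is uniform and the label is independent of $x$, equal to $y$ with probability $\alpha_y$. Relative to $P_0$, the labelled examples of instance $T$ have density
$$1+\Delta_T(x,y)=D_T(x)\,\mathbf 1[f_T(x)=y]/\alpha_y\le8.$$
So $\|\Delta_T\|^2\le8$ in $L^2(P_0)$. By (10), the Fourier expansion of $\Delta_T(\cdot,y)$ involves only subsets of $T$ with more than $d$ elements. The functions $\Delta_T$ are therefore pairwise orthogonal. By Bessel's inequality, the probability of any event differs from its $P_0$-probability by more than $\tau$ for at most $8/\tau^2$ instances.

*Step 4: counting.* Let the oracle answer according to $P_0$ whenever that is legal. Fix the random bits of the algorithm. For all but $8Z/\tau^2$ instances, the algorithm receives the same answers and outputs the same hypothesis. This hypothesis has error at least $1/4$ under $P_0$. By Step 3, with $1/8$ in place of $\tau$, it has error below $1/8$ for at most $512$ instances. Averaging over the random bits,
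$$8Z/\tau^2+512\ge p^{d+1}/2\ge n^{(d+1)/2}/2=n^{\Omega(\log k)}.\qquad\square$$
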